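\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\noindent}

\title{On the best compromise between inconsistency indices for pairwise comparison matrices with missing entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small ``\emph{It is natural to try to complete it as consistently as possible.}''\footnote{~Source: \citet[Section~5]{FJ}, on a matrix that has no consistent completion.}}

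\begin{abstract}
\noindent
The missing entries of a pairwise comparison matrix are often chosen to minimise an inconsistency index, but there is no consensus on the index. We determine how close a single completion can come to being optimal for all indices in a broad class. The regret of a completion is the factor by which its logarithmic errors have to be reduced to match every other completion under every convex triad-based index; it controls Saaty's index as well. For $n$ alternatives, $m$ missing and $M$ known comparisons, the smallest regret that can be guaranteed is shown to be $\max \{ 1, \min \{ M-n+1, \sqrt{M}, (m/n)^{2/3} \} \}$ up to absolute constants. The logarithmic least squares optimal completion attains this order for all $n$ and $m$. The eigenvalue optimal completion does not: its worst-case regret is of order $n^2$ instead of $n^{2/3}$. Furthermore, an index that adds up convex penalties over the triads can attain the order $n^{2/3}$ only if the penalty is within constant factors of a quadratic function.

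\medskip\noindent
\textit{Keywords}: Analytic Hierarchy Process (AHP); eigenvalue method; incomplete pairwise comparisons; inconsistency index; logarithmic least squares method; minimax regret

\medskip\noindent
\textbf{\emph{MSC} class}: 90B50, 90C47, 91B08

\medskip\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

Pairwise comparison matrices are the input of the Analytic Hierarchy Process \citep{Saaty} and of many ranking procedures. When some comparisons are unavailable, they are commonly filled in to make the matrix as consistent as possible. If inconsistency is measured by Saaty's index, this gives the eigenvalue optimal completion \citep{SOD, BFR}. The geometric inconsistency index \citep{CW} leads to the logarithmic least squares optimal completion. Other methods concentrate on the most inconsistent triad \citep{AC, FJ}. Many further indices have been proposed \citep{Brunelli}, so the choice of a completion seems to depend on an unresolved debate about measuring inconsistency.

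\citet{CAB} prove that the eigenvalue and the logarithmic least squares optimal completions agree for at most four alternatives, and exhibit a matrix of order five where they differ. They ask whether the agreement extends to a third index, and when a matrix has just one reasonable completion. For larger matrices, completion methods have been compared through simulations \citep{TBF} and ordinal properties \citep{Csato}; \citet{CB} give a recent survey. We are not aware of any general guarantee on how a completion that is optimal for one index performs according to the others.

Since exact agreement breaks down, the natural question is whether some completion is \emph{nearly} optimal for all indices at once, and which method finds it. We answer it, up to absolute constants, for every number of alternatives and every number of missing entries. The distance from simultaneous optimality is called regret. Theorem~\ref{T1} identifies the smallest regret that any method can guarantee, and shows that logarithmic least squares achieves it. In particular, the regret stays bounded if the average number of missing comparisons per alternative is bounded, however large the matrix is and wherever the gaps are. In general, it can reach the order $n^{2/3}$ but not more. By Theorem~\ref{T2}, the corresponding order is $n^2$ for the eigenvalue optimal completion. Theorem~\ref{T3} shows that, among additive indices, only essentially quadratic ones can give the optimal order. Theorem~\ref{T4} verifies that logarithmic least squares keeps the optimal order in $n$ if every convex invariant index is admitted. Together, these results give an argument for logarithmic least squares that relies neither on a particular index nor on a model of the errors.

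Several ideas come from other fields. Regret is an instance of approximate majorisation \citep{GM}. The linear algebra of triads follows \citet{JLYY}. The $\ell_1$ length of electrical flows is known to govern the quality of electrical routing \citep{KM}. Its square root bound in the number of edges and the example of parallel paths are standard \citep{CKMST, SRS}, and the exponent $2/3$ arises from a counting of the kind used by \citet{ET} for flows in simple graphs. Here we need an upper bound in terms of the \emph{missing} edges, as well as lower bounds that hold for every completion and not only for least squares.

Section~\ref{Sec2} introduces regret and relates it to the usual indices. Section~\ref{Sec3} states and proves the theorems. Section~\ref{Sec4} discusses their meaning and their limits.

\section{Basic definitions and tools} \label{Sec2}

Throughout the paper, there are $n \geq 3$ alternatives, and $\ast$ marks an unknown entry.

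\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
An $n \times n$ array $\A = [a_{ij}]$ with unit diagonal is an \emph{incomplete pairwise comparison matrix} if, for all $i \neq j$, either $a_{ij} = a_{ji} = \ast$, or $a_{ij} > 0$ and $a_{ji} = 1/a_{ij}$. Its graph $G$ has the alternatives as vertices and the set $E$ of known pairs as edges. A \emph{completion} of $\A$ is a positive reciprocal matrix that agrees with $\A$ on $E$.
\end{definition}

The graph is always assumed to be connected. There are $m$ missing and $M = \binom{n}{2} - m$ known pairs. The number of known pairs in excess of a spanning tree is $\nu = M-n+1$, thus $m + \nu = \binom{n-1}{2}$.

For a complete matrix $\B$, let $\hat{b} = [\log b_{ij}]$, and let $\B^{\theta} = [b_{ij}^{\theta}]$ be its entrywise power. Skew-symmetric matrices such as $\hat{b}$ are regarded as vectors indexed by the pairs $i<j$; norms and inner products refer to these coordinates. The \emph{gradient} of $x \in \mathbb{R}^n$ is $\nabla x = [x_i - x_j]$, and $\hat{b} - \nabla x$ is called a \emph{residual} of $\B$. Subtracting a gradient from $\hat{b}$ is a positive diagonal similarity of $\B$, which we call \emph{rescaling}. A \emph{circulation} is a skew-symmetric matrix with zero row sums. Let $P$ be the orthogonal projection onto the circulations that vanish outside $E$. It annihilates gradients and ignores the entries outside $E$.

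\begin{definition}
\emph{Optimal completions}:
The \emph{logarithmic least squares optimal completion} has $\hat{b}_{ij} = x_i - x_j$ on the missing pairs, where $x$ minimises $\sum_{ij \in E} (\log a_{ij} - x_i + x_j)^2$. The \emph{eigenvalue optimal completion} minimises the dominant eigenvalue $\lmax$, or equivalently, Saaty's index $(\lmax - n)/(n-1)$.
\end{definition}

Both exist and are unique \citep[Theorems~2 and 4]{BFR}. By the normal equations, the logarithmic least squares optimal completion $\B$ satisfies
\begin{equation} \label{eq_res}
\hat{b} - \nabla x = P \hat{c} \qquad \text{for every completion } \CC.
\end{equation}

For a skew-symmetric $y$, put $(\delta y)_{ijk} = y_{ij} + y_{jk} + y_{ki}$. We regard $\delta y$ as a vector indexed by the $N = \binom{n}{3}$ triads $i<j<k$. The coordinates of $\delta \hat{b}$ are the \emph{triad errors} of $\B$. Clearly, $\delta \nabla x = 0$. If $x$ is the vector of row means of $y$, then
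\begin{equation} \label{eq_hodge}
\frac{1}{n} \left( \delta^\top \delta y \right)_{ij} = \frac{1}{n} \sum_{k=1}^n (\delta y)_{ijk} = y_{ij} - x_i + x_j.
\end{equation}
Hence $\| \delta y \|_2^2 = n \min_x \| y - \nabla x \|_2^2$, and the logarithmic least squares optimal completion minimises the sum of squared triad errors.

\begin{definition}
\emph{Convex triad-based index}:
An inconsistency index $I$ is \emph{convex triad-based} if $I(\B)$ is a non-decreasing function of $\Phi( |\delta \hat{b}| )$, where the absolute value is taken coordinatewise, and $\Phi$ is convex, symmetric, and non-decreasing in each of its $N$ non-negative variables.
\end{definition}

Denote by $\tau_k(y)$ the sum of the $k$ largest absolute coordinates of a vector $y$, and write $\tau_k(\B) = \tau_k(\delta \hat{b})$.

\begin{example}
Every $\tau_k$ is a convex triad-based index. So are the index $1 - \exp(-\tau_1)$ of \citet{Koczkodaj}, the index $\exp(\tau_N / N)$ of \citet{CD}, the geometric inconsistency index, which is proportional to $\| \delta \hat{b} \|_2^2$, and the index of \citet{PL}, which is proportional to $\sum_{i<j<k} [ \cosh (\delta \hat{b})_{ijk} - 1 ]$.
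\end{example}

\begin{definition}
\emph{Regret}:
The \emph{regret} $\rho(\B)$ of a completion $\B$ of $\A$ is the smallest $\kappa \geq 1$ such that $\tau_k(\B) \leq \kappa \, \tau_k(\CC)$ for all $1 \leq k \leq N$ and all completions $\CC$ of $\A$. It is infinite if there is no such $\kappa$.
\end{definition}

\begin{definition}
\emph{Worst-case regret}:
Let $\A$ range over the matrices of order $n$ with $m$ missing pairs. The \emph{minimax regret} is $R(n,m) = \sup_{\A} \inf_{\B} \rho(\B)$, where $\B$ ranges over the completions of $\A$. The suprema of the regrets of the logarithmic least squares and the eigenvalue optimal completions are $R_{LS}(n,m)$ and $R_{EV}(n,m)$, respectively.
\end{definition}

Two known results will be used.

\begin{lemma} \label{L_maj}
Let $y, y' \in \mathbb{R}^N$.
\begin{enumerate}
\item[(a)] If $y = Q y'$ and all absolute row and column sums of $Q$ are at most $\kappa$, then $\tau_k(y) \leq \kappa \, \tau_k(y')$ for all $k$.
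\item[(b)] If $\tau_k(y) \leq \tau_k(y')$ for all $k$, then $\Phi(|y|) \leq \Phi(|y'|)$ for every convex, symmetric, non-decreasing $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
These are basic properties of weak majorisation, see \citet[Chapters~2 and 3]{MOA}.
\end{proof}

For a spanning tree $S$ of $G$, let $P_S y$ be the restriction of $y - \nabla x$ to $E$, where $x$ is chosen so that $\nabla x = y$ on $S$. On each of the $\nu$ edges outside $S$, it equals the sum of $y$ around the cycle that this edge closes in $S$. Therefore, the matrix $P_S$ has entries in $\{ 0, \pm 1 \}$, at most $\nu$ non-zero rows, and at most $M$ non-zero columns. It annihilates gradients.

\begin{lemma} \label{L_tree}
Let the weights $\omega_{ij}$ be positive, and let $x$ minimise $\sum_{ij \in E} \omega_{ij} (y_{ij} - x_i + x_j)^2$. The restriction of $y - \nabla x$ to $E$ is a convex combination of the vectors $P_S y$, with coefficients depending only on the weights. In particular, $P$ is a convex combination of the matrices $P_S$.
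\end{lemma}

\begin{proof}
This formula goes back to Kirchhoff. See \citet{BTT} for general least squares problems, and \citet{BT} for pairwise comparisons with equal weights.
\end{proof}

The next lemma explains what regret guarantees.

\begin{lemma} \label{L_index}
Let $\B$ and $\CC$ be completions of $\A$, and let $\kappa = \rho(\B)$ be finite. Then
\begin{enumerate}
\item[(a)] $I ( \B^{1/\kappa} ) \leq I(\CC)$ for every convex triad-based index $I$;
\item[(b)] $\lmax ( \B^{1/(6\kappa)} ) \leq \lmax(\CC)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{L_maj}(b). For part (b), let $\varphi = \cosh - 1$ and
\[
J(y) = \min_x \sum_{i<j} \varphi(y_{ij} - x_i + x_j).
\]
A triad error is the sum of three entries of any residual, and each pair lies in $n-2$ triads. Jensen's inequality, applied to this sum and to \eqref{eq_hodge}, gives
\[
\sum_{i<j<k} \varphi \left( \frac{(\delta y)_{ijk}}{3} \right) \leq \frac{n-2}{3} J(y)
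\qquad \text{and} \qquad
J(y) \leq \frac{3}{n} \sum_{i<j<k} \varphi \left( (\delta y)_{ijk} \right).
\]
Together with part (a), they imply $J( \hat{b} / (3\kappa) ) \leq J(\hat{c})$.

Rescale $\CC$ so that its dominant right eigenvector is constant. Its entries then add up to $n \lmax(\CC)$, hence $\lmax(\CC) \geq n + 2 J(\hat{c}) / n$. On the other hand, if $r$ is any residual of a matrix, its dominant eigenvalue is at most that of the symmetric part $[\cosh r_{ij}]$ of $[e^{r_{ij}}]$. The squared Frobenius norm of this symmetric part is $n^2 + \sum_{i<j} \varphi(2 r_{ij})$. Consequently,
\[
\lmax \left( \B^{1/(6\kappa)} \right)^2 \leq n^2 + J \left( \hat{b} / (3\kappa) \right) \leq n^2 + J(\hat{c}) \leq \lmax(\CC)^2. \qedhere
\]
\end{proof}

\section{The main results} \label{Sec3}

A completion has regret one precisely when it minimises all convex triad-based indices. We start with the smallest problems, where exact values can be given.

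\begin{proposition} \label{P1}
If $n \leq 4$, then $R_{LS}(n,m) = 1$. If $n \geq 4$, then $R_{LS}(n,1) = 2 - 2/(n-2)$.
\end{proposition}

\begin{proof}
For $n=3$, the matrix is complete or has a consistent completion. For $n=4$, orient the triads as $234$, $143$, $124$, $132$. Each pair occurs in two of them, with opposite signs. Join two triads if their common pair is missing. Changing the missing entries redistributes the errors arbitrarily within each component of this graph, keeping their sum fixed. Least squares replaces the errors by their component means, so Lemma~\ref{L_maj}(a) applies with $\kappa = 1$.

If only $a_{12}$ is missing, least squares subtracts from the $n-2$ errors $(\delta \hat{c})_{12k}$ their mean and leaves the other errors unchanged. Lemma~\ref{L_maj}(a) applies with $\kappa = 2 - 2/(n-2)$. For equality, take $\hat{c}_{23} = \hat{c}_{31} = 1/2$, $\hat{c}_{2k} = \hat{c}_{k1} = -1/2$ for $k \geq 4$, and zero on all other pairs. Then $\tau_1(\CC) = 1$, while least squares gives the error $2 - 2/(n-2)$ to the triad $123$.
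\end{proof}

Thus, the common completion found by \citet{CAB} is optimal for every convex triad-based index. The following theorem describes what remains of this agreement in general.

\begin{theorem} \label{T1}
Let $0 \leq m \leq \binom{n-1}{2}$ and
\[
\Psi = \max \left\{ 1, \, \min \left\{ \nu, \, \sqrt{M}, \, \left( \frac{m}{n} \right)^{2/3} \right\} \right\}.
\]
Then
\[
\frac{\Psi}{18} \leq R(n,m) \leq R_{LS}(n,m) \leq 19 \Psi.
\]
If $M/n \to \infty$ and $M / n^{4/3} \to 0$, then, more precisely,
\[
\left( \frac{1}{2} - o(1) \right) \sqrt{M} \leq R(n,m) \leq R_{LS}(n,m) \leq \left( \frac{1}{\sqrt{2}} + o(1) \right) \sqrt{M}.
\]
\end{theorem}

\begin{proof}
If $m = 0$ or $\nu = 0$, then $R = R_{LS} = \Psi = 1$. Assume $m, \nu \geq 1$. Steps 1--3 prove
\begin{equation} \label{eq_upper}
R_{LS}(n,m) \leq \min \left\{ 3\nu, \; 2 + \sqrt{M/2}, \; 11 + 8 (m/n)^{2/3} \right\},
\end{equation}
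which contains both upper bounds. Steps 4 and 5 prove the lower bounds.

\step{Step 1: Reduction to a single triad}
Let $\B$ be the logarithmic least squares optimal completion, and let $\CC$ be any completion. By \eqref{eq_res} and \eqref{eq_hodge},
\begin{equation} \label{eq_Q}
\delta \hat{b} = \delta P \hat{c} = Q \, \delta \hat{c}, \qquad \text{where } Q = \frac{1}{n} \, \delta P \delta^\top.
\end{equation}
The matrix $Q$ is symmetric. Each of its columns is $\delta P g / n$, where $g$ is the unit circulation around a triad. As $\| \delta y \|_1 \leq (n-2) \| y \|_1$, Lemma~\ref{L_maj}(a) shows that it suffices to bound $\| Pg \|_1$ by the right-hand side of \eqref{eq_upper}.

If no pair of the triad is known, then $Pg = 0$. If all are known, then $\| Pg \|_1 = \| g \|_1 = 3$, and the bound holds. Otherwise, the known pairs form a path $F$ of one or two edges. Since $P$ ignores the missing pairs, we may replace $g$ by the unit flow along $F$.

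\step{Step 2: The bounds in terms of $\nu$ and $M$}
Lemma~\ref{L_tree} gives $\| Pg \|_1 \leq 2\nu$. Let $a = \| Pg \|_2^2 = \langle Pg, g \rangle \leq 2$. By the Cauchy--Schwarz inequality, $\sum_{e \in F} (Pg)_e^2 \geq a^2/2$, and
\begin{equation} \label{eq_energy}
\sum_{e \in F} |(Pg)_e| \leq \sqrt{2a} \leq 2, \qquad \sum_{e \in E \setminus F} (Pg)_e^2 \leq a - \frac{a^2}{2} \leq \frac{1}{2}.
\end{equation}
Hence $\| Pg \|_1 \leq 2 + \sqrt{M/2}$.

\step{Step 3: The bound in terms of $m/n$}
The vector $f = g - Pg$ is the restriction of a gradient $\nabla v$ to $E$. It has the same row sums as $g$, that is, it is the unit electrical flow between the endpoints of $F$. Outside $F$, we have $f = -Pg$.

Relabel the alternatives so that $v_1 \geq \dots \geq v_n$. Then $f_{ij} \geq 0$ for all $i<j$. The net flow out of any set of vertices is at most one, therefore
\begin{equation} \label{eq_cut}
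\sum_{i \leq k < j} f_{ij} \leq 1 \qquad \text{for each } 1 \leq k < n.
\end{equation}

Consider a block of $L$ consecutive vertices and the edges of $E \setminus F$ inside it. Summing \eqref{eq_cut} over the block gives $\sum (j-i) f_{ij} \leq L$ for these edges. Those with $j-i > 2L^{1/3}$ thus carry a total flow of at most $L^{2/3}/2$. There are at most $2L^{4/3}$ others, which carry at most $L^{2/3}$ by \eqref{eq_energy} and the Cauchy--Schwarz inequality. So the block contributes at most $\frac{3}{2} L^{2/3}$.

Put $\gamma = \lceil 4m/n \rceil$. We claim that
\begin{equation} \label{eq_length}
\sum_{e \in E \setminus F} |f_e| \leq 3 \gamma^{2/3} + 6.
\end{equation}
If $2\gamma \geq n$, this follows by taking $L = n$. Otherwise, the blocks of the first and the last $\gamma$ vertices contribute at most $3\gamma^{2/3}$, and the edges leaving these blocks contribute at most $2$ by \eqref{eq_cut}. With $d_k = v_k - v_{k+1} \geq 0$, the remaining edges contribute at most
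\begin{equation} \label{eq_middle}
\sum_{\gamma < k < n-\gamma} k (n-k) \, d_k.
\end{equation}

Let $p = \lfloor n/2 \rfloor$, and let $N_k$ be the number of edges $ij$ with $i \leq \min \{ k,p \}$ and $j > \max \{ k,p \}$. Inequality \eqref{eq_cut} for the cut after $p$ says that $\sum_k N_k d_k \leq 1$. The number of all such pairs $ij$, known or missing, is at least $\min \{ k, n-k \} (n-1)/2$. This is at least $k(n-k)/2$. For $\gamma < k < n-\gamma$, it is also at least $(\gamma+1)(n-1)/2 \geq \gamma n/2 \geq 2m$, so at least half of the pairs are known. Hence $N_k \geq k(n-k)/4$, the sum \eqref{eq_middle} is at most $4$, and \eqref{eq_length} holds.

It follows that $\| Pg \|_1 \leq 8 + 3\gamma^{2/3} \leq 11 + 8 (m/n)^{2/3}$, which completes the proof of \eqref{eq_upper}.

\step{Step 4: Matrices without a good compromise}
Let $\ell \geq 3$ and $q \geq 1$. Take a graph $H$ whose vertices lie in layers $0, 1, \dots, \ell$, with a single vertex $s$ in layer $0$ and a single vertex $t$ in layer $\ell$. It is the union of the edge $st$ and $q$ edge-disjoint paths of length $\ell$ from $s$ to $t$, each passing through the layers in order. Denote its number of vertices by $h$, and its number of edges in excess of a spanning tree by $\nu_H$. Two versions are needed.
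\begin{itemize}
\item
In the \emph{disjoint} version, the paths have no common inner vertex. Then $h = (\ell-1)q + 2$ and $\nu_H = q$.
\item
In the \emph{compressed} version, the paths are labelled by distinct ordered pairs of numbers from $\{ 1, \dots, \lceil \sqrt{q} \rceil \}$. Each path has its own vertex in layers $1$ and $\ell-1$. In the layers between them, it visits the vertex named by its first label if the layer is even, and by its second label if the layer is odd. Every edge determines its path, so the paths are edge-disjoint. Here $h \leq 2q + \ell \lceil \sqrt{q} \rceil$ and $\nu_H \leq \ell q$.
\end{itemize}

Let $n \geq 2h$. Obtain $G$ by adding $n-h$ \emph{outer} vertices, and any connected graph on the outer vertices together with $s$. Fix $D > 0$, set $a_{st} = e^D$, and give the value one to every other known pair.

Let $\pi_i$ be the layer of vertex $i$, with $\pi_i = 0$ for the outer vertices. We use three completions as benchmarks.
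\begin{itemize}
\item
$\CC_1$ has ones in the missing positions. Exactly $n-2$ triad errors are non-zero, and each has absolute value $D$.
\item
$\CC_2$ is given by $\hat{c}_{ij} = D [ \pi_j - \pi_i - \operatorname{sgn} (\pi_j - \pi_i) ] / (\ell-1)$ for all $i,j$, which agrees with the known entries. The three signs around a triad add up to $0$ or $\pm 1$, hence $\tau_1(\CC_2) \leq D/(\ell-1)$.
\item
$\CC_3$ has $\hat{c}_{ij} = D (\pi_j - \pi_i) / \ell$ in the missing positions. It has a residual of absolute value $D/\ell$ on the path edges and zero elsewhere. The path edges form no triangle. So at most $\ell q n$ triad errors are non-zero, and none exceeds $2D/\ell$ in absolute value.
\end{itemize}

Now let $\B$ be an arbitrary completion. For an outer vertex $z$ and one of the paths $s = i_0, i_1, \dots, i_\ell = t$, telescoping gives
\[
D = (\delta \hat{b})_{stz} - \sum_{k=1}^{\ell} (\delta \hat{b})_{i_{k-1} i_k z}.
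\]
Averaging over the outer vertices and the paths, we get
\begin{equation} \label{eq_ab}
\alpha + \beta \geq D,
\end{equation}
where
\[
\alpha = \frac{1}{n-h} \sum_{z \text{ outer}} \left| (\delta \hat{b})_{stz} \right|, \qquad
\beta = \frac{1}{q(n-h)} \sum_{z \text{ outer}} \; \sum_{ij \text{ path edge}} \left| (\delta \hat{b})_{ijz} \right|.
\]
All triads in these sums are distinct, thus $\tau_1(\B) \geq \alpha$ and $\tau_N(\B) \geq q(n-h)\beta$. Comparison with $\CC_2$ and $\CC_1$, respectively, yields
\begin{equation} \label{eq_two}
\rho(\B) \geq \frac{(\ell-1)\alpha}{D}
\qquad \text{and} \qquad
\rho(\B) \geq \frac{n-h}{n-2} \cdot \frac{q\beta}{D} \geq \frac{q\beta}{2D}.
\end{equation}
If $\ell = q+1$, then \eqref{eq_ab} and \eqref{eq_two} imply that every completion satisfies
\begin{equation} \label{eq_lower}
\rho(\B) \geq q \left( 1 + \frac{n-2}{n-h} \right)^{-1} \geq \frac{q}{3}.
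\end{equation}

\step{Step 5: The choice of the parameters}
If the added graph is a tree, then $G$ has $\nu_H$ excess edges. If it is complete, then $G$ has at most $hn$ missing pairs. Adding edges one by one, we can reach exactly $m$ missing pairs whenever
\begin{equation} \label{eq_fit}
\nu_H \leq \nu \qquad \text{and} \qquad h \leq m/n.
\end{equation}
The second condition also guarantees $n \geq 2h$.

As the regret is at least one, we may assume $\Psi \geq 8$. Put $q = \lfloor \Psi/4 \rfloor \geq \Psi/6$ and $\ell = q+1 \geq 3$.

If $\nu < n$, use the disjoint version. Here $64 \leq M < 2n$, so $n > 32$ and $m \geq (n-1)(n-4)/2 \geq n^2/4$. Therefore, $h = q^2 + 2 \leq n/8 + 2 \leq m/n$ and $\nu_H = q \leq \nu$.

If $\nu \geq n$, use the compressed version. Here $M < 2\nu$, so $\nu_H \leq 2q^2 \leq M/8 \leq \nu$, and $h \leq 8 q^{3/2} \leq \Psi^{3/2} \leq m/n$.

In both cases, \eqref{eq_fit} holds and \eqref{eq_lower} gives $R(n,m) \geq \Psi/18$.

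Finally, let $M/n \to \infty$ and $M/n^{4/3} \to 0$. Use the compressed version with $\ell = q+1 = \lfloor \sqrt{\nu} \rfloor$. Then $\nu_H \leq \nu$, $h = o(n)$, $m/n \sim n/2$, and $q \sim \sqrt{M}$. Hence \eqref{eq_fit} holds for large $n$, and \eqref{eq_lower} gives $R(n,m) \geq (1/2 - o(1)) \sqrt{M}$.
\end{proof}

Although the eigenvalue optimal completion is the same for $n \leq 4$, it has no comparable guarantee.

\begin{theorem} \label{T2}
For all $0 \leq m \leq \binom{n-1}{2}$,
\[
\frac{\min \{ m, \nu \}}{120} \leq R_{EV}(n,m) \leq 3M.
\]
In particular, $\max_m R_{EV}(n,m)$ is of order $n^2$, whereas $\max_m R(n,m)$ and $\max_m R_{LS}(n,m)$ are of order $n^{2/3}$.
\end{theorem}

\begin{proof}
Let $\B$ be the eigenvalue optimal completion, with dominant eigenvalue $\lambda$ and positive left and right eigenvectors $u$ and $v$. Put $x_i = \frac{1}{2} \log (v_i/u_i)$, $z_i = \sqrt{u_i v_i}$, and $r = \hat{b} - \nabla x$. Then $u_i b_{ij} v_j = z_i z_j e^{r_{ij}}$.

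The derivative of $\lambda$ with respect to $\hat{b}_{ij}$ is $(u_i b_{ij} v_j - u_j b_{ji} v_i) / u^\top v$, see \citet{Harker}. It vanishes for the missing pairs, so $r_{ij} = 0$ there. The two eigenvector equations read $\sum_j e^{\pm r_{ij}} z_j = \lambda z_i$. Consequently, for all $i$,
\begin{equation} \label{eq_ev}
\sum_j z_i z_j \sinh r_{ij} = 0 \qquad \text{and} \qquad \sum_j z_j \cosh r_{ij} = \lambda z_i.
\end{equation}

The first equations are the normal equations of a least squares problem on $G$ with the positive weights $z_i z_j \sinh (r_{ij}) / r_{ij}$, read as $z_i z_j$ if $r_{ij} = 0$. By Lemma~\ref{L_tree}, $r = P' \hat{c}$ for every completion $\CC$, where $P'$ is a convex combination of the matrices $P_S$. Hence \eqref{eq_Q} holds with $P'$ instead of $P$. The absolute row and column sums of $P'$ are at most $M$, while those of $\delta$ are $3$ and $n-2$, respectively. Lemma~\ref{L_maj}(a) gives $\rho(\B) \leq 3M$.

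The second equations in \eqref{eq_ev} show that $\lambda$ is the spectral radius of the symmetric matrix $[\cosh r_{ij}]$, so it is at least as large as every entry. Thus
\begin{equation} \label{eq_rbound}
|r_{ij}| \leq \log (2\lambda) \qquad \text{for all } i,j.
\end{equation}

For the lower bound, let $\mu = \min \{ m, \nu \} \leq n^2/4$. We may assume $\mu \geq 120$, hence $n \geq 22$. Set $a_{12} = e^D$, give the value one to all other known pairs, and let $D \to \infty$ with $n$ fixed. Depending on $\mu$, we choose the graph and two disjoint sets $U$ and $W$ of alternatives. A triad is called \emph{split} if it consists of $i \in U$ and $j, j' \in W$ such that $ij$ is known and $ij'$ is missing.

\step{Case 1: $\mu \leq 4n$}
Let $U = \{ 1 \}$, $W = \{ 3, \dots, n \}$, and $w = n-2$. Let $k$ be the integer in $[w-m, \nu]$ that is closest to $\lfloor w/2 \rfloor$. The known pairs are all pairs containing $2$, exactly $k$ pairs between $1$ and $W$, and $\nu - k$ pairs inside $W$. This is possible, and leaves $m$ pairs missing, because $m + \nu = w + \binom{w}{2}$. We have
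\[
\min \{ k, w-k \} \geq \min \{ \mu, \lfloor w/2 \rfloor \} \geq \mu/10,
\]
so there are $k(w-k) \geq (n-2)\mu/20$ split triads.

Assign the logarithmic weights $2D/3$, $D/3$, $0$ to $1$, $W$, $2$, respectively. The known entries then have residuals of absolute value at most $D/3$. Completing the matrix from these weights shows $\lambda \leq n e^{D/3}$. Applying \eqref{eq_rbound} to the pairs $12$ and $2j$, we get $x_1 - x_j \geq D/3 - O(1)$ for all $j \in W$.

\step{Case 2: $\mu > 4n$}
Divide $\{ 3, \dots, n \}$ into $U$ of size $p = \lfloor \mu/(2n) \rfloor$ and $W$ of size $w = n-2-p$. Then $\mu/(3n) \leq p \leq n/8$ and $w \geq 3n/4$. Join $1$ to $2$ and to all of $U$, and join $2$ to all of $W$, which gives a spanning tree. Join also each element of $U$ to $\lfloor w/2 \rfloor$ elements of $W$. All other pairs that meet $\{ 1,2 \}$ or run between $U$ and $W$ are missing. So far, there are at most $pn \leq \nu$ excess edges and at most $n + pn \leq m$ missing pairs. The pairs inside $U$ and inside $W$ can therefore be chosen to leave exactly $m$ pairs missing. There are $p \lfloor w^2/4 \rfloor \geq p n^2/8 \geq n\mu/24$ split triads.

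The logarithmic weights $3D/4$, $D/2$, $D/4$, $0$ on $1$, $U$, $W$, $2$ show $\lambda \leq n e^{D/4}$. Applying \eqref{eq_rbound} to the pairs $i1$, $12$, and $2j$, we get $x_i - x_j \geq D/4 - O(1)$ for all $i \in U$ and $j \in W$.

\medskip
In either case, a split triad has $\hat{b}_{ij} = 0$, $\hat{b}_{ij'} = x_i - x_{j'}$, and $\hat{b}_{jj'} \in \{ 0, \, x_j - x_{j'} \}$. Its error is $x_{j'} - x_i$ or $x_j - x_i$, whose absolute value exceeds $D/5$ for large $D$. Hence $\tau_N(\B) \geq (n-2) \mu D / 120$. Filling the gaps with ones gives $\tau_N = (n-2)D$, so $\rho(\B) \geq \mu/120$.

The last assertion follows from Theorem~\ref{T1} and the choice $m = \lfloor \frac{1}{2} \binom{n-1}{2} \rfloor$.
\end{proof}

The gap appears even for nearly complete matrices: $R_{LS}(n,n) \leq 19$, while $R_{EV}(n,n)$ grows at least linearly in $n$.

\begin{remark}
The lower bound in Theorem~\ref{T1} uses only $\tau_1$ and $\tau_N$, that is, the indices of Koczkodaj and of Cavallo and D'Apuzzo. The first can be replaced by Saaty's index. Indeed, every complete matrix satisfies
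\begin{equation} \label{eq_lt}
e^{\tau_1/3} \leq \lmax \leq n e^{\tau_1},
\end{equation}
as seen from the diagonal of its matrix cube, and by rescaling its first row to ones. If $D \geq (\ell-1) \log n$ in Step~4, then $\lmax(\B^{1/\kappa}) \leq \lmax(\CC_2)$ forces $\kappa \geq (\ell-1)\alpha/(6D)$. This is the first inequality of \eqref{eq_two} up to a factor of six.
\end{remark}

\begin{remark} \label{Rem2}
Large regret does not require extreme judgements. Take the compressed version in Step~4 with $D = \ell \log 2$, and join the outer vertices only to $s$. After rescaling, all known entries belong to $\{ 1/2, 1, 2 \}$, so the minimal dominant eigenvalue is at most $2n$. With $\ell = q+1$ and $q$ of order $n^{2/3}$, every completion has regret at least of order $n^{2/3}$ by \eqref{eq_lower}. With $q = \lfloor n/8 \rfloor$, $\ell = \lfloor \sqrt{n}/4 \rfloor$, and $n$ large, \eqref{eq_lt} gives $\alpha \leq 3 \log (2n) < D/2$ for the eigenvalue optimal completion. By \eqref{eq_ab} and \eqref{eq_two}, its regret is at least $q/4$, which is linear in $n$.
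\end{remark}

Next, we show that the square in logarithmic least squares is essential.

\begin{theorem} \label{T3}
Let $\varphi$ be an even convex function on $\mathbb{R}$ such that $\varphi(0) = 0$ and $\varphi(y) > 0$ for $y \neq 0$. Put $I_\varphi(\B) = \sum_{i<j<k} \varphi ( (\delta \hat{b})_{ijk} )$. Suppose that, for some constant $K$ and all $n$, every incomplete pairwise comparison matrix of order $n$ has a completion that minimises $I_\varphi$ and has regret at most $K n^{2/3}$. Then there exist $c_1, c_2 > 0$ such that
\[
c_1 y^2 \leq \varphi(y) \leq c_2 y^2 \qquad \text{for all } y \in \mathbb{R}.
\]
In particular, among the penalties $|y|^p$ with $p \geq 1$, the optimal order $n^{2/3}$ is attained if and only if $p=2$.
\end{theorem}

\begin{proof}
Use the compressed version in Step~4 with $n = 2h$, and let $\B$ be a completion provided by the hypothesis. Jensen's inequality and comparison with $\CC_1$ and $\CC_3$ give
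\begin{equation} \label{eq_phi}
\varphi(\alpha) + \ell q \, \varphi(\beta/\ell) \leq \frac{I_\varphi(\B)}{h} \leq 2 \min \left\{ \varphi(D), \; \ell q \, \varphi(2D/\ell) \right\}.
\end{equation}
Fix an integer $L > (12K)^3$, and let $j \geq 2L$ be an integer. In both cases below, $h \leq 2Lj^3$, hence $\rho(\B) \leq K (4Lj^3)^{2/3} < Lj^2/4$.

\step{Case 1: $\ell = Lj^2$ and $q = j^2$}
The first inequality of \eqref{eq_two} gives $\alpha < D/2$, so $\beta > D/2$ by \eqref{eq_ab}. According to \eqref{eq_phi}, $Lj^4 \varphi ( D/(2Lj^2) ) \leq 2\varphi(D)$. Since $D$ is arbitrary,
\[
\varphi(\Lambda y) \geq \frac{\Lambda^2}{8L} \varphi(y) \qquad \text{for } \Lambda = 2Lj^2 \text{ and all } y > 0.
\]

\step{Case 2: $\ell = j^2$ and $q = L^2 j^2$}
The second inequality of \eqref{eq_two} gives $\beta < D/2$, so $\alpha > D/2$. According to \eqref{eq_phi}, $\varphi(D/2) \leq 2L^2 j^4 \varphi(2D/j^2)$, that is,
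\[
\varphi(\Lambda y) \leq 32 L^2 \Lambda^2 \varphi(y) \qquad \text{for } \Lambda = j^2/4 \text{ and all } y > 0.
\]

In each case, the values of $\Lambda$ tend to infinity with bounded consecutive ratios. As $\varphi$ is increasing on the positive half-line, there are $c, c' > 0$ such that $c \Lambda^2 \varphi(y) \leq \varphi(\Lambda y) \leq c' \Lambda^2 \varphi(y)$ for all $\Lambda \geq 1$ and $y > 0$. The choices $y = 1$ and $y = 1/\Lambda$ prove the claim. The sufficiency of $p=2$ is part of Theorem~\ref{T1}.
\end{proof}

Finally, one might suspect that the class of triad-based indices favours least squares. Call an index \emph{admissible} if it is a convex function of $\hat{b}$ that is invariant under relabelling, transposition, and rescaling. Every $\tau_k$ is admissible, and so is Saaty's index \citep[Section~3]{BFR}. Let $\rho^*(\B)$ be the smallest $\kappa \geq 1$ such that $I(\B^{1/\kappa}) \leq I(\CC)$ for all admissible indices $I$ and all completions $\CC$. Clearly, $\rho^* \geq \rho$, so the lower bound of order $n^2$ for the eigenvalue optimal completion remains valid. The unavoidable regret becomes larger, but logarithmic least squares still attains its order.

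\begin{theorem} \label{T4}
The logarithmic least squares optimal completion always satisfies $\rho^* \leq \binom{n-1}{2}^{1/2} < n/\sqrt{2}$. For every $n$, there is an incomplete pairwise comparison matrix of order $n$ all of whose completions satisfy $\rho^* \geq (n-2)/8$.
\end{theorem}

\begin{proof}
The upper bound uses the standard averaging argument for norms with an irreducible symmetry group. The space of all circulations has dimension $d = \binom{n-1}{2}$. Under relabelling, it is the second exterior power of the standard representation of the symmetric group, which is irreducible \citep[Proposition~3.12]{FH}.

Let $\B$ be the logarithmic least squares optimal completion, and let $\CC$ be any completion. Let $y$ be the residual of $\CC$ with zero row sums. By \eqref{eq_res}, $r = Py$ is a residual of $\B$, and $\| r \|_2 \leq \| y \|_2$. We may assume $y \neq 0$. For a uniformly random permutation $\sigma$, Schur's lemma gives
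\[
\mathbb{E} \left[ \langle \sigma y, r \rangle \, \sigma y \right] = \frac{\| y \|_2^2}{d} \, r,
\qquad \text{hence} \qquad
\mathbb{E} \left[ \langle \sigma y, r \rangle^2 \right] = \frac{\| y \|_2^2 \, \| r \|_2^2}{d}.
\]
By the Cauchy--Schwarz inequality, $r$ is a linear combination of the vectors $\sigma y$ whose absolute coefficients add up to at most $\sqrt{d}$. So $r/\sqrt{d}$ lies in the convex hull of the vectors $\pm \sigma y$, and $I(\B^{1/\sqrt{d}}) \leq I(\CC)$ for every admissible $I$.

For the lower bound, let $k = \lfloor (n-1)/2 \rfloor$. Take the alternatives $0$, $1, \dots, k$, $1', \dots, k'$, and one more if $n$ is even. The known entries are $a_{0j} = 1$ for all $j$, and $a_{ii'} = e$ for $1 \leq i \leq k$. Define two admissible indices by minimising over the residuals $r$ of a matrix:
\[
I_1 = \min_r \, \max_i \sum_j |r_{ij}|, \qquad I_2 = \min_r \, \max_{\mathcal{M}} \sum_{ij \in \mathcal{M}} |r_{ij}|,
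\]
where $\mathcal{M}$ ranges over the matchings of the complete graph. Filling the gaps with ones gives $I_1 \leq 1$. Filling them from the logarithmic weights that equal one on $1, \dots, k$ and zero elsewhere leaves a residual only on pairs containing $0$, and gives $I_2 \leq 1$. Both indices are homogeneous in $\hat{b}$, so any completion $\B$ with $\rho^*(\B) = \kappa$ has $I_1(\B) \leq \kappa$ and $I_2(\B) \leq \kappa$.

The quantity
\[
Y = \sum_{i=1}^k r_{ii'} + \frac{1}{k} \sum_{i,j=1}^k r_{i'j}
\]
vanishes on gradients, so it is the same for all residuals $r$ of $\B$. Since $r_{ii'} + r_{i'0} + r_{0i} = 1$, the residual attaining $I_1$ shows $Y \geq k - 2\kappa$. The second term of $Y$ is an average over $k$ matchings, so the residual attaining $I_2$ shows $Y \leq 2\kappa$. Therefore, $\kappa \geq k/4 \geq (n-2)/8$.
\end{proof}

\section{Conclusion} \label{Sec4}

We have studied how well a pairwise comparison matrix can be completed without agreeing on an inconsistency index. Up to four alternatives, one completion is optimal for all convex triad-based indices. Beyond this size, the unavoidable conflict has been determined up to absolute constants for every number of missing entries, and the logarithmic least squares optimal completion always attains its order. The eigenvalue optimal completion can be much worse, and so can the minimiser of any additive index whose convex penalty is not essentially quadratic.

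These are worst-case statements, and they do not claim that logarithmic least squares is the best compromise for each individual matrix. Regret is measured on the logarithmic scale, so Lemma~\ref{L_index} does not bound the ratio of two values of Saaty's index. The general constants are also too large to separate the methods for the small matrices typical of the Analytic Hierarchy Process. For a given questionnaire, however, the largest absolute row sum of the matrix $Q$ in \eqref{eq_Q} provides a guarantee that can be computed before any judgement is collected.

Some questions remain open:
\begin{itemize}
\item
What is the supremum of $R_{LS}(n,m) / R(n,m)$?
\item
Is $R_{EV}(n,m)$ of order $1 + \min \{ m, \nu \}$ for all $n$ and $m$?
\item
Which graphs with a given number of edges give the smallest worst-case regret?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[\'Agoston and Csat\'o(2024)]{AC}
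\'Agoston, K.~Cs. and Csat\'o, L. (2024). A lexicographically optimal completion for pairwise comparison matrices with missing entries. \emph{European Journal of Operational Research}, 314(3):1078--1086.

\bibitem[Ben-Tal and Teboulle(1990)]{BTT}
Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170.

\bibitem[Boz\'oki et~al.(2010)]{BFR}
Boz\'oki, S., F\"ul\"op, J., and R\'onyai, L. (2010). On optimal completion of incomplete pairwise comparison matrices. \emph{Mathematical and Computer Modelling}, 52(1--2):318--333.

\bibitem[Boz\'oki and Tsyganok(2019)]{BT}
Boz\'oki, S. and Tsyganok, V. (2019). The (logarithmic) least squares optimality of the arithmetic (geometric) mean of weight vectors calculated from all spanning trees for incomplete additive (multiplicative) pairwise comparison matrices. \emph{International Journal of General Systems}, 48(4):362--381.

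\bibitem[Brunelli(2018)]{Brunelli}
Brunelli, M. (2018). A survey of inconsistency indices for pairwise comparisons. \emph{International Journal of General Systems}, 47(8):751--771.

\bibitem[Cavallo and D'Apuzzo(2009)]{CD}
Cavallo, B. and D'Apuzzo, L. (2009). A general unified framework for pairwise comparison matrices in multicriterial methods. \emph{International Journal of Intelligent Systems}, 24(4):377--398.

\bibitem[Christiano et~al.(2011)]{CKMST}
Christiano, P., Kelner, J.~A., Madry, A., Spielman, D.~A., and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{Proceedings of STOC 2011}. arXiv:1010.2921.

\bibitem[Crawford and Williams(1985)]{CW}
Crawford, G. and Williams, C. (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o(2024)]{Csato}
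Csat\'o, L. (2024). How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result. \emph{International Journal of Approximate Reasoning}, 164:109063.

\bibitem[Csat\'o et~al.(2022)]{CAB}
Csat\'o, L., \'Agoston, K.~Cs., and Boz\'oki, S. (2022). On the coincidence of optimal completions for small pairwise comparison matrices with missing entries. arXiv:2211.07976.

\bibitem[Csat\'o and Boz\'oki(2026)]{CB}
Csat\'o, L. and Boz\'oki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

\bibitem[Even and Tarjan(1975)]{ET}
Even, S. and Tarjan, R.~E. (1975). Network flow and testing graph connectivity. \emph{SIAM Journal on Computing}, 4(4):507--518.

\bibitem[Fulton and Harris(1991)]{FH}
Fulton, W. and Harris, J. (1991). \emph{Representation Theory: A First Course}. Springer, New York.

\bibitem[Furtado and Johnson(2025)]{FJ}
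Furtado, S. and Johnson, C.~R. (2025). Completions of pairwise comparison data that minimize the triad measure of inconsistency. arXiv:2510.12351.

\bibitem[Goel and Meyerson(2006)]{GM}
Goel, A. and Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. \emph{Algorithmica}, 44(4):301--323.

\bibitem[Harker(1987)]{Harker}
Harker, P.~T. (1987). Derivatives of the Perron root of a positive reciprocal matrix: With application to the Analytic Hierarchy Process. \emph{Applied Mathematics and Computation}, 22(2--3):217--232.

\bibitem[Jiang et~al.(2011)]{JLYY}
Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. \emph{Mathematical Programming}, 127(1):203--244.

\bibitem[Kelner and Maymounkov(2009)]{KM}
Kelner, J. and Maymounkov, P. (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.

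\bibitem[Koczkodaj(1993)]{Koczkodaj}
Koczkodaj, W.~W. (1993). A new definition of consistency of pairwise comparisons. \emph{Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Marshall et~al.(2011)]{MOA}
Marshall, A.~W., Olkin, I., and Arnold, B.~C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition. Springer, New York.

\bibitem[Pel\'aez and Lamata(2003)]{PL}
Pel\'aez, J.~I. and Lamata, M.~T. (2003). A new measure of consistency for positive reciprocal matrices. \emph{Computers \& Mathematics with Applications}, 46(12):1839--1845.

\bibitem[Saaty(1977)]{Saaty}
Saaty, T.~L. (1977). A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology}, 15(3):234--281.

\bibitem[Schild et~al.(2018)]{SRS}
Schild, A., Rao, S., and Srivastava, N. (2018). Localization of electrical flows. In \emph{Proceedings of SODA 2018}. arXiv:1708.01632.

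\bibitem[Shiraishi et~al.(1998)]{SOD}
Shiraishi, S., Obata, T., and Daigo, M. (1998). Properties of a positive reciprocal matrix and their application to AHP. \emph{Journal of the Operations Research Society of Japan}, 41(3):404--414.

\bibitem[Tekile et~al.(2023)]{TBF}
Tekile, H.~A., Brunelli, M., and Fedrizzi, M. (2023). A numerical comparative study of completion methods for pairwise comparison matrices. \emph{Operations Research Perspectives}, 10:100272.

\end{thebibliography}

\end{document}
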